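\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\FPR}{\mathrm{FPR}}
\newcommand{\FNR}{\mathrm{FNR}}

\title{A Short Proof of the Fairness Bound\\ for Combining Multiple Experts Online}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A lender or employer who relies on several fixed experts would like the combined decisions to be about as fair as the experts are. The G-FORCE algorithm of Sun, Ram\'irez, Cuesta-Infante and Veeramachaneni addresses this problem for i.i.d.\ arrivals, and their main theorem is an asymptotic bound on its violation of equalized odds. Their proof goes through an upper and a lower bound on regret. In this paper, we prove the theorem in less than a page, using only the law of large numbers. The argument determines each error rate up to a vanishing term. As a result, it replaces the constant in the bound by the unfairness $\epsilon$ of the experts, which is best possible. We also show by example that the printed bound needs a sign convention and a corrected subscript.
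\end{abstract}

\section{Introduction}

Decisions about loans, jobs and admissions are often made one at a time, on the advice of people or models that cannot be retrained. The decision maker controls only whose advice to take. A natural requirement on this choice is equalized odds: the false positive rate should be the same in every protected group, and so should the false negative rate.

\citet{Sun} designed G-FORCE for this purpose. It runs one copy of multiplicative weights (MW) for each combination of group and label. Since the label of a new individual is unknown, it picks one of the two copies for that individual's group at random. Their Fairness Bound (Theorem~2 of their paper) limits the long-run gap between the groups in terms of a constant $G$ and a term $Q$ that accounts for picking the wrong copy.

How much of the theory of online learning does this guarantee need? The original proof traps the loss of each copy between two worst-case estimates, each obtained from a potential function. The theorem, however, concerns i.i.d.\ data. On such data an inferior expert falls ever further behind, so its share of the weight tends to zero. Each copy therefore ends up with exactly the error rate of its best expert, and neither estimate is needed.

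This paper gives a proof of the Fairness Bound that (i)~uses no potential function, regret inequality or central limit theorem, (ii)~lowers $G$ to $\epsilon$ for every learning rate in $(0,1)$, and (iii)~holds almost surely as well as in expectation, whether or not the selection probabilities converge. The whole proof is in Appendix~\ref{app:proofs}.

\section{Related Work}

Equalized odds was introduced for batch classification by \citet{Hardt}. \citet{Blum} showed that it cannot in general be combined with low regret when arrivals are not i.i.d., even if every expert is fair. They also remarked that with i.i.d.\ arrivals one can simply learn the best expert and follow it. Our proof carries that remark over to the copies of MW inside G-FORCE.

For equalized error rates, \citet{Blum} run MW separately on each group, bound its loss from both sides, and compare the best experts of the groups. \citet{Sun} follow this plan and add the cost of picking the wrong copy. We keep their cost decomposition and the comparison of best experts. \citet{Guzman} streamlined the analysis of Blum et al.\ using the theorem of \citet{Gofer} that MW has nonnegative regret. We know of no later proof of the G-FORCE bound, but the same shortcut would apply to it. That route still needs two regret inequalities and leaves a term proportional to the learning rate. It also needs a probabilistic step, because the best expert in hindsight is random while fairness is assumed only in expectation. We show that a probabilistic step alone suffices.

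The concentration of exponential weights on the best experts is not new. It is the finite case of the classical argument for posterior consistency \citep{Berk}, and quantitative versions appear in \citet{Mourtada} and \citet{Hogsgaard}. Our contribution is to use it in place of both regret lemmas of \citet{Sun}.

\section{Setting and preliminaries}

\textbf{Setting.\quad}
There is a finite set $\mathcal F$ of $d$ classifiers, called experts. Examples $(x^t,z^t,y^t)$ arrive i.i.d., with features $x^t$, group $z^t\in\{A,B\}$ and label $y^t\in\{+,-\}$. In round $t$ the learner sees $(x^t,z^t)$, follows a randomly chosen expert $f^t$, and then sees $y^t$. The loss function $\ell$ takes values in $[0,1]$.

\medskip\noindent
\textbf{Notation and assumptions.\quad}
We call a pair $(z,y)$ a \emph{cell}, and write $\bar y$ for the label opposite to $y$. Each cell has probability $P_{z,y}=p_z\mu_{z,y}>0$, where $p_z$ is the probability of group $z$ and $\mu_{z,y}$ is the probability of label $y$ within it. Put
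\begin{align*}
\ell^t_{f,z,y}&=\ell(f(x^t,z^t),y^t)\,\mathbf 1\{z^t=z,\ y^t=y\},\\
r_{f,z,y}&=\E[\ell^t_{f,z,y}\mid z^t=z,\ y^t=y],
\qquad r^*_{z,y}=\min_{f\in\mathcal F} r_{f,z,y}.
\end{align*}
Omitting the subscript $f$ gives a vector indexed by $\mathcal F$. For instance, $\E\,\ell^t_{z,y}=P_{z,y}\,r_{z,y}$.

\medskip\noindent
\textbf{Performance metric.\quad}
After $T$ rounds, let $C_{z,y}$ be the number of examples in cell $(z,y)$, and let $L_{z,y}=\sum_{t\le T}\ell^t_{f^t,z,y}$ be the learner's loss on them. Asymptotic statements refer to $T\to\infty$ with all other parameters fixed.

\begin{definition}[FPR and FNR]
The learner's rates on group $z$ are $\FPR_z=L_{z,-}/C_{z,-}$ and $\FNR_z=L_{z,+}/C_{z,+}$, with $0/0=0$.
\end{definition}

For the zero-one loss these are the observed false positive and false negative rates. \citet{Sun} bound the difference of their expectations, and we treat both versions.

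\begin{definition}[$\epsilon$-fairness]
An expert $f$ is $\epsilon$-fair if $|r_{f,A,y}-r_{f,B,y}|\le\epsilon$ for both labels $y$.
\end{definition}

This is the hypothesis of \citet{Sun}, since the expected average loss of $f$ on a cell, given that the cell is nonempty, is $r_{f,z,y}$.

\paragraph{Law of large numbers}
Our one tool is the following standard form of the strong law. Suppose that $|\xi^t|\le c$, that $\xi^t$ is determined by rounds $1,\dots,t$, and that $\xi^t$ has mean zero given the earlier rounds. Then $S_T=\sum_{t\le T}\xi^t$ is $o(T)$ almost surely.\footnote{The $\xi^t$ are uncorrelated, so $\E\sum_k(S_{k^2}/k^2)^2\le c^2\sum_k k^{-2}<\infty$ and hence $S_{k^2}/k^2\to0$ almost surely. For $k^2\le T<(k+1)^2$ we have $|S_T-S_{k^2}|\le 2ck$.} Centered bounded i.i.d.\ variables are a special case.

\section{G-FORCE algorithm}

\subsection{G-FORCE mechanism}

Fix $\eta\in(0,1)$. Each cell has its own MW instance, with initial weights $w^1_{f,z,y}=1$ and normalized weights $\pi^t_{f,z,y}=w^t_{f,z,y}/\sum_{g}w^t_{g,z,y}$. A round has three steps.

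\paragraph{Optimization Step}
From the earlier rounds, the algorithm computes probabilities $q^t_{z,+}$ and $q^t_{z,-}$, summing to one, for each group $z$. \citet{Sun} obtain them from a least squares problem. Our analysis applies to any rule.

\paragraph{Prediction Step}
On an example from group $z$, the algorithm picks instance $(z,y)$ with probability $q^t_{z,y}$ and draws $f^t$ from $\pi^t_{z,y}$.

\paragraph{Update Step}
Once the label is known, it sets $w^{t+1}_{f,z,y}=w^t_{f,z,y}(1-\eta)^{\ell^t_{f,z,y}}$. Only the cell containing the example is affected.

\subsection{Theoretical Analysis of G-FORCE}

The Fairness Bound of \citet{Sun} says that, for $\epsilon$-fair experts and $\eta<1/2$, asymptotically
\[
|\FPR_A-\FPR_B|\le|G_{\FPR}+Q_{\FPR}|,
\]
and likewise for FNR. The constant is
\[
G_{\FPR}=(1+\eta-\gamma(\eta))\,\FPR_{f^*}+\epsilon(1+\eta),
\qquad
\gamma(\eta)=\frac{\ln(1-\eta)}{\ln(1-\eta(1+\eta))},
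\]
where $\FPR_{f^*}=\min_z r^*_{z,-}$. The constant $G_{\FNR}$ has $\FNR_{f^*}=\min_z r^*_{z,+}$ in its place. The terms $Q$ are built from their cross-instance cost.

\begin{definition}[Cross-instance cost]\label{def:cost}
The extra loss from using instance $(z,\bar y)$ on an example of cell $(z,y)$, and its normalized total, are
\[
\alpha^t_{z,\bar y}=(\pi^t_{z,\bar y}-\pi^t_{z,y})\cdot\ell^t_{z,y}\in[-1,1],
\qquad
K_{z,y}=\frac{1}{P_{z,y}T}\sum_{t\le T}q^t_{z,\bar y}\,\alpha^t_{z,\bar y}.
\]
We set $Q_{\FPR}=K_{A,-}-K_{B,-}$ and $Q_{\FNR}=K_{A,+}-K_{B,+}$.
\end{definition}

Two points in the printed bound need care. First, false positives are paid for when instance $(z,+)$ is picked by mistake, so $Q_{\FPR}$ involves $q_{z,+}\alpha_{z,+}$. This agrees with the proof of Lemma~1 of \citet{Sun}, but their formula for $Q_{\FPR}$ has $q_{z,-}\alpha_{z,-}$, and the labels in $Q_{\FNR}$ are exchanged in the same way. Second, their derivation subtracts a lower bound for $B$ from an upper bound for $A$. This controls the absolute gap when $A$ is the group with the higher rate, so we state that convention explicitly. Section~\ref{sec:examples} shows that the bound is false if either point is ignored.

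\subsubsection*{Fairness Bound}

\begin{lemma}[Exact Rates]\label{lem:rate}
For every cell, almost surely,
\[
L_{z,y}/C_{z,y}=r^*_{z,y}+K_{z,y}+o(1).
\]
\end{lemma}

\begin{theorem}[Fairness Bound]\label{thm:main}
Suppose that every expert is $\epsilon$-fair. For any $\eta\in(0,1)$ and any rule in the optimization step, almost surely,
\begin{equation}\label{eq:sharp}
|\FPR_A-\FPR_B-Q_{\FPR}|\le\epsilon+o(1).
\end{equation}
In particular, for $\eta<1/2$,
\begin{align}
|\FPR_A-\FPR_B|&\le G_{\FPR}+|Q_{\FPR}|+o(1)
&&\text{in all cases},\label{eq:abs}\\
|\FPR_A-\FPR_B|&\le |G_{\FPR}+Q_{\FPR}|+o(1)
&&\text{whenever $\FPR_A\ge\FPR_B$ or $Q_{\FPR}\ge0$}.\label{eq:signed}
\end{align}
The same holds for FNR. If $q^t$ converges almost surely, it may be replaced in $Q$ by its limit. All of these statements also hold with the rates and $Q$ replaced by their expectations.
\end{theorem}

\paragraph{Implication of the theoretical result}
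Inequality~\eqref{eq:signed} is the bound of \citet{Sun}. Its condition excludes no problem instance, since it can always be met by exchanging the names of the groups. Inequality~\eqref{eq:abs} is the form that does not depend on the names. When the optimization step drives $Q_{\FPR}$ and $Q_{\FNR}$ to zero, \eqref{eq:sharp} shows that G-FORCE is asymptotically $\epsilon$-fair, with no penalty for the learning rate.

\section{Examples and results}\label{sec:examples}

These examples use the zero-one loss. They explain the form of Theorem~\ref{thm:main} and play no part in its proof.

\subsection{Case study: One expert}

Take a single expert whose false positive rates on the two groups differ by exactly $\epsilon$. Then $Q_{\FPR}=0$ and $|\FPR_A-\FPR_B|\to\epsilon$. So the constant in \eqref{eq:sharp} cannot be lowered.

\subsection{Case study: Two opposite experts}

Let $x\in\{+,-\}$ be independent of $(z,y)$ and equal to $+$ with probability $0.1$. Expert $f_1$ predicts $x$, and $f_2$ predicts the opposite. In both groups, $f_1$ has error rate $0.1$ on negatives and $0.9$ on positives, and $f_2$ has the reverse. Thus $\epsilon=0$ and $0<G_{\FPR}<0.15$ for every $\eta\in(0,1/2)$.

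Keep $q$ constant. By \eqref{eq:weights} below, instance $(z,-)$ concentrates on $f_1$ and instance $(z,+)$ on $f_2$. Hence $T^{-1}\sum_{t\le T}\alpha^t_{z,\bar y}\to0.8\,P_{z,y}$. By Lemma~\ref{lem:rate}, both $\FPR_A-\FPR_B$ and $Q_{\FPR}$ tend to $0.8\,(q_{A,+}-q_{B,+})$, almost surely and in expectation.

\paragraph{The sign}
Take $q_{A,+}=0$ and $q_{B,+}=G_{\FPR}/0.8$. The absolute gap tends to $G_{\FPR}>0$, while $|G_{\FPR}+Q_{\FPR}|\to0$. So the condition in \eqref{eq:signed} cannot be dropped.

\paragraph{The subscript}
If $Q_{\FPR}$ is written with $q_{z,-}\alpha_{z,-}$, its limit is
\[
0.8\Big(q_{A,-}\frac{\mu_{A,+}}{\mu_{A,-}}-q_{B,-}\frac{\mu_{B,+}}{\mu_{B,-}}\Big).
\]
This is zero for $q_{A,-}=\mu_{A,+}=1/2$, $q_{B,-}=1$ and $\mu_{B,+}=1/3$. Yet for these values $\FPR_A-\FPR_B\to0.4>G_{\FPR}$. So the subscripts have to be corrected, as in Definition~\ref{def:cost}.

\section{Discussion}

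In the long run, the unfairness of G-FORCE has exactly two sources: the gap between the best experts of the two groups, and the gap between their cross-instance costs. The first is at most $\epsilon$ and the second is $Q$. Lemma~\ref{lem:rate} concerns one cell at a time, so it applies unchanged to any number of groups. Appendix~\ref{app:extra} adds remarks on shifting proportions and finite horizons.

\paragraph{Future work}
Like the original theorem, ours does not assert that some $q$ makes $Q_{\FPR}$ and $Q_{\FNR}$ vanish together. Lemma~\ref{lem:rate} suggests aiming the optimization step at $Q_{\FPR}=r^*_{B,-}-r^*_{A,-}$ and its FNR counterpart, so that the two sources cancel. It would be useful to know how often this is feasible on real data.

\begin{thebibliography}{9}

\bibitem[Berk(1966)]{Berk}
R.~H. Berk. Limiting behavior of posterior distributions when the model is incorrect. \emph{Annals of Mathematical Statistics}, 37:51--58, 1966.

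\bibitem[Blum et~al.(2018)]{Blum}
A.~Blum, S.~Gunasekar, T.~Lykouris, and N.~Srebro. On preserving non-discrimination when combining expert advice. In \emph{NeurIPS}, 2018. arXiv:1810.11829.

\bibitem[Freund and Schapire(1997)]{FS}
Y.~Freund and R.~E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{Journal of Computer and System Sciences}, 55:119--139, 1997.

\bibitem[Gofer and Mansour(2016)]{Gofer}
E.~Gofer and Y.~Mansour. Lower bounds on individual sequence regret. \emph{Machine Learning}, 103:1--26, 2016.

\bibitem[Guzm\'an et~al.(2021)]{Guzman}
C.~Guzm\'an, N.~A. Mehta, and A.~Mortazavi. Best-case lower bounds in online learning. In \emph{NeurIPS}, 2021. arXiv:2106.12688.

\bibitem[Hardt et~al.(2016)]{Hardt}
M.~Hardt, E.~Price, and N.~Srebro. Equality of opportunity in supervised learning. In \emph{NIPS}, 2016.

\bibitem[H{\o}gsgaard et~al.(2026)]{Hogsgaard}
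M.~M. H{\o}gsgaard, P.~Rebeschini, and T.~Wegel. Reconciling universal and uniform learning with $Q$-aggregation. arXiv:2609.05041, 2026.

\bibitem[Mourtada and Ga\"iffas(2019)]{Mourtada}
J.~Mourtada and S.~Ga\"iffas. On the optimality of the Hedge algorithm in the stochastic regime. \emph{Journal of Machine Learning Research}, 20, 2019. arXiv:1809.01382.

\bibitem[Sun et~al.(2021)]{Sun}
Y.~Sun, I.~Ram\'irez, A.~Cuesta-Infante, and K.~Veeramachaneni. Towards reducing biases in combining multiple experts online. In \emph{IJCAI}, pages 3024--3030, 2021. Version with proofs: arXiv:1908.07009.

\end{thebibliography}

\section{Appendixes}

\subsection{Proofs}\label{app:proofs}

\subsubsection*{Proof of Lemma~\ref{lem:rate}}

Fix a cell and drop the subscript $(z,y)$. Write $\bar\pi^t,\bar q^t,\bar\alpha^t$ for the quantities with subscript $(z,\bar y)$. All limits are almost sure.

Choose an expert $g$ with $r_g=r^*$. If $r_f>r^*$, the i.i.d.\ variables $\ell^s_f-\ell^s_g$ have positive mean, so their partial sums tend to $+\infty$ by the law of large numbers. Therefore
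\begin{equation}\label{eq:weights}
\pi^t_f\le w^t_f/w^t_g=(1-\eta)^{\sum_{s<t}(\ell^s_f-\ell^s_g)}\longrightarrow0 .
\end{equation}
Every other expert has $r_f=r^*$, so $\pi^t\cdot r\to r^*$.

Given the earlier rounds and the current example, the learner's loss $\ell^t_{f^t}$ has mean
\[
\big((1-\bar q^t)\pi^t+\bar q^t\bar\pi^t\big)\cdot\ell^t=\pi^t\cdot\ell^t+\bar q^t\bar\alpha^t .
\]
(If the example lies outside the cell, all terms are zero.) Given only the earlier rounds, $\pi^t\cdot\ell^t$ has mean $P\,\pi^t\cdot r$. So the bounded variable
\begin{equation}\label{eq:xi}
\xi^t=\ell^t_{f^t}-P\,\pi^t\cdot r-\bar q^t\bar\alpha^t
\end{equation}
has mean zero given the earlier rounds, and the law of large numbers yields
\[
\frac{L}{PT}=\frac1T\sum_{t\le T}\pi^t\cdot r+K+o(1)=r^*+K+o(1).
\]
Finally, $C/(PT)\to1$ and $0\le L/C\le1$, so $L/C=L/(PT)+o(1)$. \qed

\subsubsection*{Proof of Theorem~\ref{thm:main}}

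The vectors $r_{A,-}$ and $r_{B,-}$ differ by at most $\epsilon$ in each coordinate, so their minima differ by at most $\epsilon$. By Lemma~\ref{lem:rate},
\begin{equation}\label{eq:identity}
\FPR_A-\FPR_B-Q_{\FPR}=r^*_{A,-}-r^*_{B,-}+o(1),
\end{equation}
which proves \eqref{eq:sharp}.

For $\eta<1/2$ we have $0<1-\eta(1+\eta)<1-\eta<1$. Hence $0<\gamma(\eta)<1$ and $G_{\FPR}\ge\epsilon$, and \eqref{eq:abs} follows from \eqref{eq:sharp} by the triangle inequality. If $Q_{\FPR}\ge0$, then \eqref{eq:signed} is the same as \eqref{eq:abs}. If $\FPR_A\ge\FPR_B$, then \eqref{eq:sharp} gives $|\FPR_A-\FPR_B|\le G_{\FPR}+Q_{\FPR}+o(1)$, which implies \eqref{eq:signed}. For FNR, use the label $+$ throughout.

If $q^t\to q$, replacing $q^t$ by $q$ changes $K_{z,y}$ by at most $(P_{z,y}T)^{-1}\sum_{t\le T}|q^t_{z,\bar y}-q_{z,\bar y}|=o(1)$, so \eqref{eq:identity} is unaffected. In either form $|K_{z,y}|\le1/P_{z,y}$. Thus the error term in \eqref{eq:identity} is uniformly bounded, and by bounded convergence \eqref{eq:identity} and its consequences also hold for expectations. \qed

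\subsection{Additional Remarks}\label{app:extra}

Neither remark is needed for Theorem~\ref{thm:main}.

\paragraph{Shifting proportions}
\citet{Sun} mention shifting populations as motivation, although their proof fixes $p_z$ and $\mu_{z,y}$. Suppose that, given the earlier rounds, a cell has probability $P^t\ge c>0$ in round $t$, and the experts' mean losses within the cell are still $r$. Let $N_T=\sum_{t\le T}P^t$. The exponent in \eqref{eq:weights} is then $N_{t-1}(r_f-r^*)+o(t)\to\infty$, and $C=N_T+o(T)$. So both proofs go through with $P^t$ in place of $P$ in \eqref{eq:xi}, and $N_T$ in place of $PT$ in the normalizations. The average of $\pi^t\cdot r$ becomes $N_T^{-1}\sum_{t\le T}P^t\,\pi^t\cdot r$, which still tends to $r^*$.

\paragraph{Finite horizons}
Before passing to the limit, the original proof carries an explicit term of order $(\ln d)/(\eta T)$. Such a term can be recovered without any lower bound on regret. Let $\rho_z=\E L_{z,-}/(P_{z,-}T)$, which for the zero-one loss is the false positive probability in group $z$ averaged over the rounds. Taking expectations in \eqref{eq:xi} gives
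\[
\rho_z=r^*_{z,-}+\E K_{z,-}+e_z,
\qquad
e_z=\frac1T\sum_{t\le T}\E[\pi^t_{z,-}\cdot r_{z,-}]-r^*_{z,-}.
\]
Here $e_z\ge0$, because an average is at least the minimum. For $\eta\le1/2$, any losses in $[0,1]$ and any expert $g$, the bound of \citet{FS} gives $\sum_t\pi^t\cdot\ell^t\le(1+\eta)\sum_t\ell^t_g+(\ln d)/\eta$. Taking expectations, $e_z\le\eta\,r^*_{z,-}+(\ln d)/(\eta P_{z,-}T)$. Since $|e_A-e_B|\le\max_z e_z$ and $r^*_{z,-}\le\FPR_{f^*}+\epsilon$, for every $T$ we obtain
\[
|\rho_A-\rho_B-\E Q_{\FPR}|\le\eta\,\FPR_{f^*}+\epsilon(1+\eta)+\frac{\ln d}{\eta T\min_z P_{z,-}}.
\]
The first two terms on the right sum to at most $G_{\FPR}$. The FNR case is identical.

\end{document}
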